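# Least-Change Secant Update Methods with Rough Jacobians and Generic Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walker and Watson proved local q-superlinear convergence of least-change secant update methods for square and underdetermined systems with a Hölder continuous Jacobian. We remove the Hölder condition for most right-hand sides $b$ of $F(x)=b$ near $F(x_0)$. The map $F$ need only be Lipschitz, with a Jacobian that almost everywhere has the prescribed structure and lies within a small distance $\delta$ of the full-rank initial matrix. The update must satisfy a constant rank condition, as the Broyden and Powell symmetric Broyden updates do. Other structures, such as sparsity, are covered through a penalized update.

The main result concerns the augmented Jacobian algorithm, and the normal flow algorithm when the system is square or the update is Broyden's. Without any safeguard, convergence is q-superlinear for all but a fraction $O(\delta^2)$ of the right-hand sides. If the matrices are projected onto a small ball, it is q-superlinear for almost every right-hand side. For the other normal flow methods we obtain similar conclusions, with the starting point also varying, when the Jacobian is Hölder continuous in the $L^1$ sense. Examples show that exceptional right-hand sides exist and that Newton's method has no such almost-everywhere property.

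**Key words.** underdetermined systems, least-change secant update methods, Broyden's method, Lipschitz maps, superlinear convergence, martingales

**AMS(MOS) subject classifications.** 65H10

## 1. Introduction.

We use the following notation. The integers $\bar n\ge n$ count the unknowns and the equations. The Euclidean vector norm and its induced matrix norm are written $|\cdot|$, and a superscript "+" marks the pseudo-inverse. The space $\mathbf R^{n\times\bar n}$ carries an arbitrary inner product $\langle\cdot,\cdot\rangle$ with norm $\|\cdot\|$. Known structure of the Jacobian is described by an affine subspace $\mathbf A\subseteq\mathbf R^{n\times\bar n}$ with parallel subspace $\mathbf S$. Given an initial matrix $B_0\in\mathbf A$, we put
$$\mathbf A_t=\{B\in\mathbf A:\|B-B_0\|\le t\}$$
and let $P_t$ be the nearest-point projection of $\mathbf A$ onto $\mathbf A_t$. For an open set $\Omega$, the set $\Omega_\eta$ consists of the centers of the open balls of radius $\eta$ contained in $\Omega$. "Almost every", "fraction" and the average "avg" refer to Lebesgue measure.

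We study the following problem.

**PROBLEM 1.1.** *Given $F:\Omega\subseteq\mathbf R^{\bar n}\to\mathbf R^n$ and $b\in\mathbf R^n$, find $x_*$ with $F(x_*)=b$.*

The main theorem of Walker and Watson [15, Theorems 2.5 and 2.6, Corollary 2.7] assumes that $F'$ has a bounded pseudo-inverse and satisfies
$$|F'(x)-F'(x')|\le\gamma|x-x'|^p\tag{1.1}$$
for some $p\in(0,1]$. When $F'$ takes values in $\mathbf A$, it gives q-superlinear convergence of least-change secant update methods from any start with a small residual and a small Jacobian error. Our aim is to do without (1.1). Recalling that Lipschitz maps are differentiable almost everywhere, we assume instead the following.

**HYPOTHESIS 1.2.** *$F$ is Lipschitz on an open convex set $\Omega$, and $F'(x)\in\mathbf A_\delta$ for almost every $x\in\Omega$.*

The number $\delta$ will be small. Any $C^1$ map with $\mathbf A$-valued Jacobian satisfies the hypothesis near $x_0$ if $B_0$ is close to $F'(x_0)$. The hypothesis also allows a dense set of points of nondifferentiability.

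To describe the updates, define $L_u:\mathbf S\to\mathbf R^n$ by $L_uM=Mu$ for $u\in\mathbf R^{\bar n}$. For a fixed $\tau\ge0$, set
$$H_u=(L_uL_u^*+\tau I)^+,\qquad T(u)=L_u^*H_u.$$
Steps are computed with a right inverse $K(B)$ of the current matrix. The *normal flow algorithm* uses $K(B)=B^+$. The *augmented Jacobian algorithm* keeps the steps in a fixed $n$-dimensional subspace, so that $K(B)=U(BU)^{-1}$ for a fixed $U\in\mathbf R^{\bar n\times n}$ with orthonormal columns.

**ALGORITHM 1.3.** *Given $x_0$, $b$, $B_0$ and $\rho\in(0,\infty]$, compute for $k=0,1,\ldots$*
$$\begin{aligned}
f_k&=F(x_k)-b,\qquad s_k=-K(B_k)f_k,\qquad x_{k+1}=x_k+s_k,\\
y_k&=F(x_{k+1})-F(x_k),\\
B_{k+1}&=P_\rho(B_k+\Delta_k),\qquad \Delta_k=T\!\left(\frac{s_k}{|s_k|}\right)\frac{y_k-B_ks_k}{|s_k|},
\end{aligned}$$
*with $\Delta_k=0$ if $s_k=0$.*

We call $P_\rho$ the *safeguard*. It is *inactive* on a run if it never changes its argument, and such a run is also a run with $\rho=\infty$.

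For $\tau=0$, the matrix $B_k+\Delta_k$ is the least-change secant update of $B_k$ in $\mathbf A$. Thus $\tau=0$ and $\rho=\infty$ give exactly Algorithms 2.4 and 3.3 of [15] with the usual $y_k$. For $\tau>0$, the correction $\Delta_k$ minimizes
$$\|\Delta\|^2+\frac{|(B_k+\Delta)s_k-y_k|^2}{\tau|s_k|^2}$$
over $\mathbf S$. Penalizing the secant equation is a known device; see, e.g., [9]. We need $T$ to be smooth, and so impose the following.

**HYPOTHESIS 1.4.** *Either $\tau>0$, or $L_u$ has the same rank for all $u\ne0$.*

For the first Broyden update and the Powell symmetric Broyden update of [2], every $L_u$ with $u\neq0$ is onto. These updates are therefore covered with $\tau=0$, in any inner-product norm. Sparsity patterns generally require $\tau>0$.

The classical theory for square systems [3], [4] rests on (1.1) or its version at the root. Hölder or Lipschitz conditions on the Jacobian also underlie the later work on underdetermined systems by Martínez [13], Vater and Borzì [14], and Liu and Luo [12]. The same is true of the explicit rates $(C/\sqrt k)^k$ of Lin, Ye, and Zhang [11]. Griewank [7] and Ip and Kyparisis [8] admit nondifferentiable maps, but their superlinear results need a quantitative form of differentiability at the root. An [1] works with a square-Dini condition in a recent analysis of secant acceleration.

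All of these results restrict the speed at which difference quotients approach $F'(x_*)$. Hypothesis 1.2 does not, and even the derivative of a $C^1$ map can violate a prescribed modulus of continuity at every point. We know of no earlier q-superlinear convergence theorem for these methods in general dimension without such a restriction.

Our approach is to treat the root as a random point. We compare $B_k$ with the average of the Jacobian over a cube that contains the root and has about the size of the current error. These averages form a martingale. The matrix $B_k$ is nearly constant on the cube, so the first-order effect of changing the comparison matrix nearly cancels in the mean. What remains is controlled by a square function estimate of the type due to Dorronsoro [5].

In §2 we prove the main theorem, for the augmented Jacobian algorithm. In §3 we turn to the normal flow algorithm. In §4 we give two examples and state what is not covered. The estimates common to both algorithms, and the square function estimate, are proved in an appendix.

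Throughout, $\kappa\ge1$ is a number with
$$|B_0|\le\kappa,\qquad |K(B_0)|\le\kappa,\tag{1.2}$$
where $B_0$ has rank $n$ and $K(B_0)$ is assumed to exist. The positive constants $c$, $C$ and $\rho_0$ depend only on $n,\bar n,\mathbf S,\|\cdot\|,\tau$ and $\kappa$. The values of $c$ and $C$ may change from line to line, and $\rho_0$ is decreased finitely many times. For a run converging to $x_*$ we write
$$q_k=\frac{|x_{k+1}-x_*|}{|x_k-x_*|},\qquad \alpha_k=\frac{|f_{k+1}|}{|s_k|},$$
with both equal to zero if $f_k=0$. Convergence is q-superlinear when $q_k\to0$.

## 2. The augmented Jacobian algorithm.

In this section $K(B)=U(BU)^{-1}$. We write $D_\epsilon=\{b:|b-F(x_0)|<\epsilon\}$.

**THEOREM 2.1.** *There are constants $\rho_0$ and $C$ with the following property. Let Hypotheses 1.2 and 1.4 and (1.2) hold, with $0<4\delta\le\rho\le\rho_0$. Let $x_0\in\Omega_\eta$ and $0<\epsilon\le\eta/C$. Then:*

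*(i) For every $b\in D_\epsilon$, Algorithm 1.3 is well-defined and converges to a solution of Problem 1.1, with $q_k\le C\rho$ for all $k$.*

*(ii) The convergence is q-superlinear for almost every $b\in D_\epsilon$. More precisely,*
$$\operatorname*{avg}_{b\in D_\epsilon}\ \sum_{k=0}^\infty q_k^2\le C\delta^2.\tag{2.1}$$

*(iii) The safeguard is inactive for all $b$ outside a fraction $C\delta^2/\rho^2$ of $D_\epsilon$. Outside such a fraction, the algorithm without a safeguard therefore converges q-superlinearly, with $q_k\le C\rho$ and $\|B_k-B_0\|\le\rho$ for all $k$.*

*Proof.* Part (i) is contained in Proposition A.1. The proof of the rest has five steps.

*Step 1. The root as parameter.* Put $g(z)=F(x_0+Uz)$ for $z\in\mathbf R^n$, $|z|<\eta$. By (A.1) and (A.2),
$$(2\kappa)^{-1}|z-z'|\le|g(z)-g(z')|\le2\kappa|z-z'|.\tag{2.2}$$

The mollifications of $F$ have Jacobians in $\mathbf A_\delta$, and their restrictions converge locally uniformly to $g$. Hence the average of $g'$ over any closed cube in its domain lies in the compact convex set $\{GU:G\in\mathbf A_\delta\}$. So does $g'(z)$ for almost every $z$. Let $J(z)-B_0$ be the least-norm $M\in\mathbf S$ with $MU=g'(z)-B_0U$. This $M$ is a linear function of $g'(z)-B_0U$. Thus $J$ is measurable, and almost everywhere
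$$J(z)\in\mathbf A_\delta,\qquad J(z)U=g'(z).$$

Let $a=3\kappa\epsilon$. Let $\varphi$ be the product of $g(z)-g(0)-B_0Uz$ with a cutoff function that equals one for $|z|\le23a\sqrt n$, vanishes for $|z|\ge46a\sqrt n$, and has gradient at most $1/a$. Then $\int|\varphi'|^2\le C\delta^2a^n$.

Proposition A.4, whose notation we use, provides a cube $Q_0$ of side $4a$ with $(-a,a)^n\subseteq Q_0\subseteq[-3a,3a]^n$ such that
$$\sum_Q(\operatorname{diam}Q)^{-2}\int_{Q^*}|g-g_Q|^2\le C\delta^2a^n.\tag{2.3}$$
The sum runs over the dyadic subcubes of $Q_0$. Here we used that every $Q^*$ lies in the ball $|z|\le23a\sqrt n$, where $\varphi-g$ is affine, so that $\varphi-\varphi_Q=g-g_Q$ on $Q^*$.

For each $z\in Q_0$, run the algorithm with $b=g(z)$. If the constant in the condition $\epsilon\le\eta/C$ is large enough, then $\varphi$ is well-defined and Proposition A.1 applies to all these runs. Write $x_k=x_0+Uz_k(z)$. By (2.2), $z_k(z)\to z$. All quantities in the algorithm are Borel functions of $z$. We denote expectation and probability for $z$ uniform on $Q_0$ by $\mathrm E$ and $\Pr$.

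*Step 2. Dependence on the root.* Apply Proposition A.3 to the runs for $z$ and $z'$. Since $g(z_k)=f_k+g(z)$, inequality (2.2) gives
$$|x_k-x_k'|\le C(\nu_k+|z-z'|),\qquad \nu_0\le C|z-z'|.$$
Hence $\nu_{k+1}\le C\rho(\nu_k+|z-z'|)$. For small $\rho_0$ it follows that
$$\nu_k\le C\rho|z-z'|\quad(k\ge1),\qquad |x_k-x_k'|\le C|z-z'|.\tag{2.4}$$

The map $R(z)=g(z)-B_0Uz$ is $C\rho$-Lipschitz, and
$$B_0U(z_k-z)=f_k-R(z_k)+R(z).$$
By (2.4), the map $z\mapsto z_k(z)-z$ is therefore $C\rho$-Lipschitz for $k\ge1$. Taking $C\rho_0\le1/2$, we obtain
$$|z_k(z)-z_k(z')|\ge\tfrac12|z-z'|\qquad(k\ge1).\tag{2.5}$$
The error $e_k(z)=|z_k(z)-z|$ is then 1-Lipschitz for every $k\ge0$, since $e_0(z)=|z|$. By Proposition A.1 we may also assume that $e_{k+1}\le e_k/5$.

*Step 3. A martingale of comparison matrices.* Let $\mathcal W_k$ be the family of maximal dyadic subcubes $Q$ of $Q_0$ with $\operatorname{diam}Q\le\inf_Qe_k$. These cubes partition $\{e_k>0\}$. None of them is $Q_0$, because $e_k(0)=0$. The parent of $Q\in\mathcal W_k$ thus contains a point where $e_k<2\operatorname{diam}Q$, and so
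$$\operatorname{diam}Q\le e_k\le4\operatorname{diam}Q\quad\text{on }Q\in\mathcal W_k.\tag{2.6}$$
Since $e_{k+1}\le e_k/5$, no cube belongs to two of the families. Moreover, each cube of $\mathcal W_{k+1}$ lies in a cube of $\mathcal W_k$.

Let $\mathcal G_k$ be the $\sigma$-algebra generated by $\mathcal W_k$ and the Borel subsets of $\{e_k=0\}$. Then $\mathcal G_k\subseteq\mathcal G_{k+1}$, and $J_k=\mathrm E[J\mid\mathcal G_k]$ is a martingale with values in $\mathbf A_\delta$. Its increments are orthogonal, so
$$\mathrm E\sum_k\|J_{k+1}-J_k\|^2\le\mathrm E\|J-B_0\|^2\le\delta^2.\tag{2.7}$$

Put $\hat B_k=\mathrm E[B_k\mid\mathcal G_k]$. If $k\ge1$ and $z,z'\in Q\in\mathcal W_k$, then (2.4), (2.6), (2.2) and (A.3) give
$$\|B_k(z)-B_k(z')\|\le\frac{C\operatorname{diam}Q}{|f_{k-1}(z)|}\le\frac{C|f_k(z)|}{|f_{k-1}(z)|}\le C\alpha_{k-1}(z).$$
We have $\hat B_k=B_k$ on $\{e_k=0\}$, and $\hat B_0=B_0$. Together with $\|B_{k+1}-B_k\|\le C\alpha_k$ from Proposition A.2, this yields
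$$\|B_{k+1}-\hat B_k\|\le C(\alpha_k+\alpha_{k-1}),\qquad\alpha_{-1}=0.\tag{2.8}$$

*Step 4. The secant errors.* Let $\beta_k=|y_k-J_ks_k|/|s_k|$, with $\beta_k=0$ if $s_k=0$. On $Q\in\mathcal W_k$ we have $J_kU=\operatorname{avg}_Qg'$, and therefore
$$y_k-J_ks_k=(g-g_Q)(z_{k+1})-(g-g_Q)(z_k).$$
By (2.6), the points $z_k$ and $z_{k+1}$ lie in $Q^*$, and $|s_k|\ge\frac45\operatorname{diam}Q$.

For $k\ge1$, (2.5) shows that taking preimages under $z_k$ or $z_{k+1}$ multiplies measure by at most $2^n$. Hence
$$\int_Q\beta_k^2\le C(\operatorname{diam}Q)^{-2}\int_{Q^*}|g-g_Q|^2.$$
Also $\beta_0\le C\delta$ by (A.2). Each cube occurs for at most one $k$, so (2.3) gives
$$\mathrm E\sum_k\beta_k^2\le C\delta^2.\tag{2.9}$$

*Step 5. Deterioration in the mean.* Let $d_k=\|B_k-J_k\|^2$, so that $d_0\le\delta^2$. Expanding the square gives
$$d_{k+1}=\|B_{k+1}-J_k\|^2-2\langle B_{k+1}-\hat B_k,J_{k+1}-J_k\rangle+\|J_{k+1}-J_k\|^2+m_k,$$
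where $m_k=-2\langle\hat B_k-J_k,J_{k+1}-J_k\rangle$.

By Proposition A.2, the first term is at most $d_k-c\alpha_k^2+C\beta_k^2$. By (2.8), the second is at most
$$\tfrac c4(\alpha_k^2+\alpha_{k-1}^2)+C\|J_{k+1}-J_k\|^2,$$
with the same $c$. Summing, we find for every $l$ that
$$d_l+\frac c2\sum_{k<l}\alpha_k^2\le Z+M_l,\tag{2.10}$$
where
$$Z=\delta^2+C\sum_{k=0}^\infty\big(\beta_k^2+\|J_{k+1}-J_k\|^2\big),\qquad M_l=\sum_{k<l}m_k.$$

By (2.7) and (2.9), $\mathrm EZ\le C\delta^2$. The matrix $\hat B_k-J_k$ is $\mathcal G_k$-measurable and has norm at most $2\rho$. Thus $M_l$ is a martingale with $\mathrm EM_l=0$ and $\mathrm EM_l^2\le16\rho^2\delta^2$. Taking expectations in (2.10), letting $l\to\infty$, and using $q_k\le C\alpha_k$, we get
$$\mathrm E\sum_kq_k^2\le C\delta^2.\tag{2.11}$$

Markov's inequality and Doob's maximal inequality give
$$\Pr\Big\{\sup_ld_l>\frac{\rho^2}{16}\Big\}\le\Pr\Big\{Z>\frac{\rho^2}{32}\Big\}+\Pr\Big\{\sup_lM_l>\frac{\rho^2}{32}\Big\}\le\frac{C\delta^2}{\rho^2}.\tag{2.12}$$
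Outside this event, $\|B_l-B_0\|\le\rho/4+\delta<\rho$ for all $l$. The safeguard is then inactive, because a matrix that it has changed lies at distance exactly $\rho$ from $B_0$.

Finally, $D_\epsilon\subseteq g(Q_0)$ by Proposition A.1. The map $g$ multiplies measure by at most $(2\kappa)^n$, and $Q_0$ and $D_\epsilon$ have comparable measures. So (2.11) and (2.12) imply (ii) and (iii). □

*Remark.* The estimate (2.1) contains an explicit rate. Let $\theta\in(0,1)$. By Markov's inequality and the arithmetic–geometric mean inequality, all $b$ outside a fraction $\theta$ of $D_\epsilon$ satisfy
$$|x_k-x_*|\le\Big(\frac{C\delta^2}{\theta k}\Big)^{k/2}|x_0-x_*|\qquad\text{for all }k\ge1.$$
This has the form of the rate obtained in [11] under a Lipschitz condition on the Jacobian.

For $C^1$ maps we obtain a statement parallel to those of [15], with no safeguard and no prescribed modulus of continuity.

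**COROLLARY 2.2.** *Let Hypothesis 1.4 hold. Let $F$ be $C^1$ on an open set $\Omega$, with $F'$ uniformly continuous and $\mathbf A$-valued. Assume that $F'$ has rank $n$ and that $F'$ and $K(F')$ are defined and bounded on $\Omega$. For any $\eta>0$ and $r,\theta\in(0,1)$ there are $\epsilon_0,\delta_0>0$ with the following property. Suppose that*
$$x_0\in\Omega_\eta,\qquad B_0\in\mathbf A,\qquad\|B_0-F'(x_0)\|<\delta_0,\qquad0<\epsilon\le\epsilon_0.$$
*Then, for all $b$ outside a fraction $\theta$ of $D_\epsilon$, Algorithm 1.3 with $\rho=\infty$ is well-defined and converges to a solution, with $q_k\le r$ for all $k$ and $\sum q_k^2<\infty$.*

*Proof.* Choose $\kappa$ so that (1.2) holds whenever $\delta_0$ is small. Choose $\rho\le\rho_0$ with $C\rho\le r$, then $\delta\le\rho/4$ with $C\delta^2/\rho^2\le\theta$, and take $\delta_0\le\delta/2$. Let $\eta'\le\eta$ be such that $\|F'(x)-F'(x')\|\le\delta/2$ whenever $|x-x'|<\eta'$. Apply Theorem 2.1 on the ball of radius $\eta'$ about $x_0$, with $\epsilon_0=\eta'/C$. □

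## 3. The normal flow algorithm.

Now let $K(B)=B^+$. In two cases the results of §2 carry over unchanged.

**THEOREM 3.1.** *Theorem 2.1 and Corollary 2.2 hold for the normal flow algorithm in each of the following cases:*

*(i) $\bar n=n$;*

*(ii) $\bar n\ge n$ and the update is the first Broyden update, that is, $\mathbf A=\mathbf R^{n\times\bar n}$, $\|\cdot\|$ is the Frobenius norm, and $\tau=0$.*

*Proof.* In case (i), take $U=I$. In case (ii) we use an observation from [15, §4]. Let the columns of $U$ be an orthonormal basis of the row space of $B_0$. If $B_k$ has that row space, then $B_k^+=U(B_kU)^{-1}$, and $s_k$ lies in the range of $U$. So do the rows of $\Delta_k=f_{k+1}s_k^T/|s_k|^2$.

The safeguard only rescales the difference from $B_0$, and $B_{k+1}$ has rank $n$ by (A.1). Hence $B_{k+1}$ has the same row space, and the two algorithms coincide. The constants in §2 do not depend on $U$. □

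For other updates with $\bar n>n$, the row space of $B_k$ can move, and Step 2 above is no longer available. We can still replace (1.1) by its integrated form: for some $\gamma\ge0$ and $p\in(0,1]$,
$$\int_{\Omega\cap(\Omega-h)}\|F'(x+h)-F'(x)\|\,dx\le\gamma|h|^p\qquad\text{for all }h\in\mathbf R^{\bar n}.\tag{3.1}$$
This condition allows jumps. It holds with $p=1$ whenever $F'$ has bounded variation on the convex set $\Omega$.

**THEOREM 3.2.** *There are constants $\rho_p$ and $C_p$, depending also on $p$, with the following property. Let Hypotheses 1.2 and 1.4, (1.2) and (3.1) hold, with $0<4\delta\le\rho\le\rho_p$. Fix $f\in\mathbf R^n$ with $0<7\kappa|f|<\eta$. For each $x_0\in\Omega_\eta$, run the normal flow version of Algorithm 1.3 with $b=F(x_0)-f$. Then:*

*(i) Every run converges to a solution, with $q_k\le C\rho$.*

*(ii) For almost every $x_0$, one has $\sum q_k^2<\infty$.*

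*(iii) The safeguard is inactive for all $x_0$ outside a set of measure at most $C_p\gamma|f|^p/\rho$.*

*In particular, convergence is q-superlinear for almost every pair $(x_0,b)$ with $x_0\in\Omega_\eta$ and $7\kappa|F(x_0)-b|<\eta$.*

*Proof.* Part (i) follows from Proposition A.1. Fix $\lambda\in(0,1/4]$ with $2^{\bar n}\lambda^p\le1/2$. By the same proposition, for small $\rho_p$ we have
$$|s_k|\le\ell_k:=2\kappa|f|\lambda^k.$$

Consider two of the runs, and let $C_1\ge1$ be the constant of Proposition A.3. We claim that $\nu_k\le|x_k-x_k'|/(2C_1)$ if $6C_1^2\rho\le1$. This is true for $k=0$, because $\nu_0=0$. If it is true for $k$, then $|s_k-s_k'|\le\frac12|x_k-x_k'|$. Hence
$$\nu_{k+1}\le\tfrac32C_1\rho|x_k-x_k'|\le3C_1\rho|x_{k+1}-x_{k+1}'|,$$
and the claim follows by induction.

Consequently, for $0\le t\le1$, the map $\psi_{k,t}(x_0)=x_k+ts_k$ satisfies
$$|\psi_{k,t}(x_0)-\psi_{k,t}(x_0')|\ge2^{-k-1}|x_0-x_0'|.$$
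Taking preimages under it multiplies measure by at most $2^{\bar n(k+1)}$. By Fubini's theorem, for almost every $x_0$ and every $k$, the map $F$ is differentiable at $x_k+ts_k$ for almost every $t$. For such $x_0$,
$$y_k=\int_0^1F'(x_k+ts_k)s_k\,dt.\tag{3.2}$$

Let $J_k\in\mathbf A_\delta$ be the average of $F'$ over the ball of radius $\ell_k$ about $x_k$. At points of differentiability $x\in\Omega_{2\ell_k}$, put
$$o_k(x)=\operatorname*{avg}_{|h|<2\ell_k}\|F'(x+h)-F'(x)\|,$$
and put $o_k=0$ elsewhere. Let $w_k=\int_0^1o_k(x_k+ts_k)\,dt$. By (3.1), $\int o_k\le\gamma(2\ell_k)^p$, and therefore
$$\int_{\Omega_\eta}\sum_kw_k\,dx_0\le\sum_k2^{\bar n(k+1)}\gamma(2\ell_k)^p\le C_p\gamma|f|^p.\tag{3.3}$$

If $x$ lies on the segment from $x_k$ to $x_{k+1}$, the ball of radius $2\ell_k$ about $x$ lies in $\Omega$. It contains the balls that define $J_k$ and $J_{k+1}$. Wherever $F'(x)$ exists, this gives
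$$\|J_k-F'(x)\|+\|J_{k+1}-F'(x)\|\le C_po_k(x).$$
With (3.2), and with $\beta_k=|y_k-J_ks_k|/|s_k|$ as before, we obtain
$$\beta_k+\|J_{k+1}-J_k\|\le C_pw_k.$$

All the $B_k$ and $J_k$ lie in $\mathbf A_\rho$, and $\beta_k\le C\delta$. Proposition A.2 thus shows that $d_k=\|B_k-J_k\|^2$ satisfies
$$d_{k+1}\le d_k-c\alpha_k^2+C_pw_k,\qquad \sqrt{d_{k+1}}\le\sqrt{d_k}+C_pw_k.$$
The first inequality and (3.3) give (ii). The second gives $\|B_k-B_0\|\le2\delta+C_p\sum_jw_j$, and (iii) follows from (3.3) and Markov's inequality. The last assertion follows by Fubini's theorem, since $(x_0,f)\mapsto(x_0,F(x_0)-f)$ preserves measure. □

## 4. Some examples.

Both examples have $\bar n=n=1$, $\mathbf A=\mathbf R$ and $B_0=1$. With $\tau=0$, Algorithm 1.3 is then the secant method. The safeguard is inactive, because all secant slopes lie within $\delta$ of $1$. The first example shows that "almost every" cannot be replaced by "every" in Theorem 2.1.

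**PROPOSITION 4.1.** *For $0<\delta\le1/10$ and $x_0\ne0$, there is a Lipschitz $F$ on $\mathbf R$ with $|F'-1|\le\delta$ almost everywhere and $F(0)=0$ such that the run with $b=0$ has $q_k\ge\delta/2$ for all $k$.*

*Proof.* Put $a=\delta/2$ and $\mu_k=1+(-1)^ka$, and prescribe $F(x_k)=\mu_kx_k$ successively. Then $x_1=-ax_0$, and the secant formula gives
$$\frac{x_{k+1}}{x_k}=\frac{\mu_{k-1}-\mu_k}{\mu_{k-1}-\mu_kx_k/x_{k-1}}.$$
If $|x_k/x_{k-1}|\le3a$, the denominator lies in $[2/3,2]$. By induction, $a\le|x_{k+1}/x_k|\le3a$ for all $k$.

For $j\ne k$ it follows that $|x_j|+|x_k|\le2|x_j-x_k|$. So $F(x)-x$ is $\delta$-Lipschitz on $\{0,x_0,x_1,\ldots\}$, and it extends to $\mathbf R$ with the same constant. □

The second example shows that Theorem 2.1(ii) becomes false if the secant matrices are replaced by exact Jacobians. Kummer [10] showed that Newton's method can fail for one particular Lipschitz equation. Here superlinear convergence fails for a set of right-hand sides of positive measure.

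**PROPOSITION 4.2.** *Let $0<\delta\le1/10$ and $0<\epsilon\le1/4$. There is a Lipschitz $F$ on $(-1,1)$, with $|F'-1|\le\delta$ almost everywhere and $F(0)=0$, that has the following property. For at least half of the $b\in(\epsilon/2,\epsilon)$, Newton's method from $x_0=0$ is well-defined and convergent, but $\limsup q_k\ge\delta/3$.*

*Proof.* Let $I=[\epsilon/4,2\epsilon]$. For a union $O$ of open dyadic subintervals of $I$, put
$$F_O(x)=x+\tfrac\delta4x^2+\tfrac\delta2\operatorname{dist}(x,\mathbf R\setminus O).$$
Then $|F_O'-1|\le\delta$ wherever the derivative exists. A Newton step multiplies the error by at most $2\delta/(1-\delta)\le2/9$. Hence the root and all $x_k$ with $k\ge1$ lie in $I$.

We first show that, for fixed $O$ and almost every $b$, the run is well-defined and never meets the root or a dyadic endpoint. At a point of differentiability, the value and derivative of $F_O$ agree with those of one of countably many quadratics with leading coefficient $\delta/4$. For each finite sequence of these quadratics, the corresponding $x_k$ is a rational function of $b$. We have $x_1=b$, and by induction $x_k\sim2^{1-k}b$ as $b\to\infty$. This function is nonconstant, so preimages of null sets are null. Substituting it into one of the quadratics gives the value $b$ for only finitely many $b$. The assertion follows.

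Set $O_0=\emptyset$ and $N_0=0$. Given $O_{j-1}$ and $N_{j-1}$, choose $a_j>0$ and $N_j>N_{j-1}$ with
$$(N_{j-1}+1)a_j\le8^{-j},\qquad(1-a_j)^{N_j-N_{j-1}}\le8^{-j}.$$
Consider the runs for $F_{O_{j-1}}$. Choose a dyadic level, finer than all levels used before, at which $x_1,\ldots,x_{N_j}$ lie in distinct open intervals for all but a fraction $8^{-j}$ of the $b$.

Select each interval of that level independently with probability $a_j$. By Fubini's theorem, some selection has the following two properties for all but a fraction $3\cdot8^{-j}$ of the $b$:

(a) Neither the root nor any of $x_1,\ldots,x_{N_{j-1}}$ lies in a selected interval.

(b) Some $x_k$ with $N_{j-1}<k\le N_j$ does.

Add these intervals to $O_{j-1}$ to form $O_j$. Let $O=\bigcup O_j$ and $F=F_O$.

Properties (a) and (b) hold for every $j$ on a fraction at least $4/7$ of the $b$. Take such a $b$ outside the null sets found above for $O$ and all the $O_j$. We may also assume that $F$ is differentiable at the root.

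Adding intervals changes the function by a nonnegative function that vanishes outside them. At a point outside them, neither the value nor the derivative changes, provided both derivatives exist. By (b), the run for $O_j$ therefore enters $O_j$ at an index in $(N_{j-1},N_j]$. By (a), later stages change neither its first $N_j$ iterates nor the root.

Thus infinitely many iterates for $F$ lie in $O$, while $x_*\notin O$. At those iterates $F'(x_k)=F_\emptyset'(x_k)\pm\delta/2$, whereas
$$\frac{F(x_k)-b}{x_k-x_*}\to F'(x_*)=F_\emptyset'(x_*).$$
Hence $\limsup q_k\ge(\delta/2)/(1+\delta)\ge\delta/3$. □

We close with the limits of these results.

1. Under (1.1), the theorem of [15] holds for every $b$. Ours has an exceptional set, which Proposition 4.1 shows to be unavoidable under Hypothesis 1.2.
2. Without the safeguard, we prove that this set is small, not that it is null.
3. Sparse updates with $\tau=0$, inverse updates, and Jacobians of large oscillation are not treated.
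4. We do not know whether (3.1) can be dropped from Theorem 3.2(ii).

## Appendix.

In Propositions A.1–A.3, $K$ is either of the two right inverses. We assume Hypotheses 1.2 and 1.4, (1.2), and $\delta\le\rho\le\rho_0\le1$.

Take $\rho_0$ so small that $|B-B_0|\le1/(2\kappa)$ on $\mathbf A_{\rho_0}$. Standard perturbation bounds then give, for $B,B'\in\mathbf A_\rho$,
$$BK(B)=I,\qquad|B|\le2\kappa,\qquad|K(B)|\le2\kappa,\qquad|K(B)-K(B')|\le C\|B-B'\|.\tag{A.1}$$
The pseudo-inverse is smooth on matrices of constant rank. By Hypothesis 1.4, $H_u$ and $T(u)$ are therefore bounded and Lipschitz on the unit sphere.

For any $x,x'\in\Omega$,
$$F(x')-F(x)=G(x'-x)\quad\text{for some }G\in\mathbf A_\delta.\tag{A.2}$$
For mollifications of $F$ this follows by integration along the segment, since $\mathbf A_\delta$ is convex. It passes to the limit because $\mathbf A_\delta$ is compact.

The first proposition is a contraction argument of the kind used by Graves [6].

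**PROPOSITION A.1.** *Suppose that $\Omega$ contains the closed ball of radius $3\kappa|f_0|$ about $x_0$. Then Algorithm 1.3 is well-defined, stays in that ball, and converges to a solution. Moreover,*
$$(2\kappa)^{-1}|f_k|\le|s_k|\le2\kappa|f_k|,\qquad\alpha_k\le C\rho,\qquad q_k\le C\alpha_k.\tag{A.3}$$

*Proof.* The first two inequalities follow from (A.1). As long as the iterates lie in $\Omega$, (A.2) gives
$$f_{k+1}=y_k-B_ks_k=(G-B_k)s_k\quad\text{with }G\in\mathbf A_\delta.\tag{A.4}$$
So $\alpha_k\le C\rho$, and $|s_{k+1}|\le2\kappa\alpha_k|s_k|\le|s_k|/4$ for small $\rho_0$. By induction, the steps have total length at most $\frac83\kappa|f_0|$. The iterates thus stay in the ball and converge, and $f_k\to0$. Finally, $\frac23|s_k|\le|x_k-x_*|\le\frac43|s_k|$, which gives $q_k\le4\kappa\alpha_k$. □

Next comes a form of the classical least-change inequality (cf. [3], [4]), in which the secant error enters quadratically.

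**PROPOSITION A.2.** *Let $J\in\mathbf A_\rho$ and $\beta=|y_k-Js_k|/|s_k|$, with $\beta=0$ if $s_k=0$. Then*
$$\|B_{k+1}-B_k\|\le C\alpha_k,\qquad\|B_{k+1}-J\|^2\le\|B_k-J\|^2-c\alpha_k^2+C\beta^2.$$

*Proof.* We may assume that $s_k\ne0$. The projection $P_\rho$ is nonexpansive and fixes $B_k$ and $J$, so it suffices to treat $B_k+\Delta_k$. Put
$$u=\frac{s_k}{|s_k|},\qquad r=\frac{f_{k+1}}{|s_k|},\qquad\xi=\frac{y_k-Js_k}{|s_k|},\qquad E=B_k-J\in\mathbf S.$$
Then $\Delta_k=L_u^*H_ur$, which gives the first inequality.

Since $L_uE=\xi-r$ and $H_uL_uL_u^*H_u\preceq H_u$,
$$\begin{aligned}\|E+\Delta_k\|^2&\le\|E\|^2+2(\xi-r)^TH_ur+r^TH_ur\\&\le\|E\|^2-\tfrac12r^TH_ur+2\xi^TH_u\xi.\end{aligned}$$
By (A.4), $r$ lies in the range of $L_u$. Hence $r^TH_ur\ge|r|^2/(|L_uL_u^*|+\tau)\ge c\alpha_k^2$ whenever $r\neq0$. □

The third proposition compares two runs. A short step makes the next matrix sensitive to the data, but that matrix acts on a still smaller residual. Weighting the difference of the matrices by the residual balances these two effects.

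**PROPOSITION A.3.** *Consider two runs as in Proposition A.1 with the same $B_0$, and mark the second by primes. Their starting points and right-hand sides may differ. Put*
$$\nu_0=|f_0-f_0'|,\qquad\nu_k=|f_k-f_k'|+|f_{k-1}|\,\|B_k-B_k'\|\quad(k\ge1).$$
*Then, for all $k\ge0$,*
$$|s_k-s_k'|\le C\nu_k,\qquad\nu_{k+1}\le C\rho\,\big(|x_k-x_k'|+\nu_k\big).$$

*Proof.* By (A.3), $|f_k|\le C\rho|f_{k-1}|$ for $k\ge1$. Since also $B_0=B_0'$, we have
$$|f_k|\,\|B_k-B_k'\|\le C\rho\nu_k\qquad(k\ge0).\tag{A.5}$$
This and (A.1) give the bound on $|s_k-s_k'|$.

The map $R(x)=F(x)-B_0x$ is $C\rho$-Lipschitz by (A.2), and
$$f_{k+1}=R(x_k+s_k)-R(x_k)-(B_k-B_0)s_k.$$
Subtracting the same identity for the second run and using (A.5), we get
$$|f_{k+1}-f_{k+1}'|\le C\rho\,\big(|x_k-x_k'|+\nu_k\big).\tag{A.6}$$

If both steps are nonzero, with directions $u$ and $u'$, then
$$|s_k|(\Delta_k-\Delta_k')=T(u)(f_{k+1}-f_{k+1}')+\big(|s_k'|T(u)-|s_k|T(u')\big)\frac{f_{k+1}'}{|s_k'|}.$$
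Now $|s_k||u-u'|\le2|s_k-s_k'|$ and $|f_{k+1}'|\le C\rho|s_k'|$. Since $T$ is bounded and Lipschitz,
$$|s_k|\,\|\Delta_k-\Delta_k'\|\le C|f_{k+1}-f_{k+1}'|+C\rho|s_k-s_k'|.\tag{A.7}$$
This inequality is trivial if $s_k=0$. It also holds if $s_k'=0$, because then $\Delta_k'=0$ and $f_{k+1}'=0$.

As $P_\rho$ is nonexpansive,
$$|f_k|\,\|B_{k+1}-B_{k+1}'\|\le|f_k|\,\|B_k-B_k'\|+2\kappa|s_k|\,\|\Delta_k-\Delta_k'\|.$$
Combining this with (A.5)–(A.7) completes the proof. □

The last proposition is a variant of the $L^2$ case of Dorronsoro's theorem [5]. We prove it because we need a particular affine approximation. Cubes are half-open. For a cube $Q\subset\mathbf R^n$ with center $w_Q$, let $Q^*$ be the ball of radius $5\operatorname{diam}Q$ about $w_Q$, and let
$$\varphi_Q(w)=\operatorname{avg}_Q\varphi+(\operatorname{avg}_Q\varphi')(w-w_Q).$$

**PROPOSITION A.4.** *Let $\varphi:\mathbf R^n\to\mathbf R^n$ be Lipschitz with compact support, and let $a>0$. There is a $v\in[-3a,-a]^n$ for which the dyadic subcubes $Q$ of $Q_0=v+[0,4a)^n$ satisfy*
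$$\sum_Q(\operatorname{diam}Q)^{-2}\int_{Q^*}|\varphi-\varphi_Q|^2\le C\int|\varphi'|^2.\tag{A.8}$$

*Proof.* For the cube $Q$ with side $\ell$ and center $w$, and for $|t|\le5\sqrt n$, put
$$h_{\ell,t}(w)=(\varphi-\varphi_Q)(w+\ell t),\qquad\Psi_\ell(w)=\int_{|t|\le5\sqrt n}|h_{\ell,t}(w)|^2\,dt.$$
Then $\int_{Q^*}|\varphi-\varphi_Q|^2=\ell^n\Psi_\ell(w)$.

The Fourier transform of $h_{\ell,t}$ is $m_t(\ell\xi)\hat\varphi(\xi)$, where
$$m_t(\xi)=e^{i\xi\cdot t}-\chi(\xi)(1+i\xi\cdot t),\qquad\chi(\xi)=\prod_{j=1}^n\frac{\sin(\xi_j/2)}{\xi_j/2}.$$
We have $|1-\chi(\xi)|\le C|\xi|^2$ and $|\chi(\xi)|\le\min\{1,2\sqrt n/|\xi|\}$. Hence $|m_t(\xi)|\le C\min\{|\xi|^2,1\}$. Summing two geometric series over $\ell=4a2^{-j}$, $j\ge0$, gives $\sum_\ell\ell^{-2}|m_t(\ell\xi)|^2\le C|\xi|^2$. By Plancherel's theorem,
$$\sum_\ell\ell^{-2}\int\Psi_\ell\le C\int|\varphi'|^2.\tag{A.9}$$

The centers of the dyadic subcubes of side $\ell$ have the form $v+\zeta$, with $\zeta$ in a fixed translate of $\ell\mathbf Z^n$. A closed cube of side $2a$ contains at most $(2a/\ell+1)^n$ points of such a lattice. Since $\ell\le4a$,
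$$\operatorname*{avg}_v\sum_{Q\text{ of side }\ell}\ell^n\Psi_\ell(w_Q)\le\Big(\frac{2a+\ell}{2a}\Big)^n\int\Psi_\ell\le3^n\int\Psi_\ell.$$
With (A.9), this shows that (A.8) holds on average over $v$, and hence for some $v$. □
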